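\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\brk}{\operatorname{\underline{rank}}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\dext}{\operatorname{dext}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\unsat}{\operatorname{unsat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\vec{d}}
\DeclareMathOperator{\Ima}{Im}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the inapproximability of tensor rank\\ with three slices in characteristic zero}
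\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank of a complex tensor with two slices can be read from a normal form. For three slices, Strassen gave a lower bound by studying the following question:

Given two matrices of size $n$, how large must two commuting matrices be in order to contain them as their top-left blocks?

We show that over any field of characteristic zero, this size and the rank of $n \times n \times 3$ tensors are both NP-hard to approximate within some absolute constant factor $1+\delta$. It is even NP-hard to distinguish the rational tensors which meet Strassen's bound over $\qq$ from those which exceed it by this factor over $\cc$. Published hardness results for tensor rank use an unbounded number of slices. Our reduction turns the fraction of violated equations in a sparse polynomial system into the gap between the rank and Strassen's bound, up to constant factors. It relies on representations of a group with property~(T). For the border rank of tensors with three slices, we obtain hardness of approximation under the Small Set Expansion Hypothesis.
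\end{abstract}

\section{Introduction}

A tensor of format $n \times n \times p$ is a list of $p$ square matrices, called its slices. For $p=2$, Grigoriev~\cite{grigoriev} and Ja'Ja'~\cite{jaja} expressed the rank in terms of the Kronecker normal form, and their formula can be evaluated in polynomial time. For $p=3$ the main tool is an inequality due to Strassen~\cite{strassen}. We write $[X,Y]=XY-YX$.

\begin{theorem}[Strassen] \label{th:strassen}
If $T$ is the complex tensor with slices $I_n,X,Y$, then
$$\rk(T) \geq n+\frac12 \rk [X,Y].$$
\end{theorem}

Koiran~\cite{koiran20} observed that the proof of this inequality is about embeddings in commuting matrices, and he showed that such embeddings characterize tensor rank. A {\em commuting extension} of $(X,Y)$ is a pair of commuting matrices having $X$ and $Y$ as their top-left blocks. Let $\ext_K(X,Y)$ be the smallest size of a commuting extension over a field $K$. Let $\dext_K(X,Y)$ be the smallest size when the two matrices must also be diagonalizable over $K$. Strassen's lower bound applies to these two numbers as well. One would like to know whether it can be replaced by an efficiently computable quantity which is always right, or nearly right.

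\begin{problem} \label{pb}
Given $X,Y \in M_n(\qq)$, can one compute $\rk_K(I_n,X,Y)$, $\ext_K(X,Y)$ or $\dext_K(X,Y)$ in polynomial time? Can one at least approximate them within a factor $1+\delta$ for every fixed $\delta>0$?
\end{problem}

The complexity of commuting extensions is left open in~\cite[Section~1.1]{koiran24a}, for any number of matrices. The complexity of tensor rank for a constant number of slices, and of diagonalizable extensions for a constant number of matrices, is left open in~\cite[Section~7]{koiran24b}. We show that all the questions in Problem~\ref{pb} have a negative answer in characteristic zero, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem} \label{th:main}
There is a constant $\delta>0$ for which the following problem is NP-hard. The input is a pair $X,Y \in M_n(\qq)$ with $\rk[X,Y]=n/4$, so that Strassen's bound for $T=(I_n,X,Y)$ is $9n/8$. One must distinguish between two cases:
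\begin{itemize}
\item[(i)] $\rk_\qq(T)=\dext_\qq(X,Y)=9n/8$.
\item[(ii)] Both $\rk_\cc(T)$ and $\ext_\cc(X,Y)$ are greater than $(1+\delta)9n/8$.
\end{itemize}
\end{theorem}

Let $K$ be any field of characteristic zero. For rational inputs, the value over $K$ of each of our three quantities lies between its values over $\cc$ and over $\qq$ (the lower bound follows from the Nullstellensatz). All three are therefore NP-hard to approximate within a factor $1+\delta$. The number of slices is the smallest possible. Moreover, the factor cannot be made to grow with $n$: the rank of $T$ lies between $n$ and $3n$, and there is always a commuting extension of size $2n$~\cite{koiran20}.

\subsection{Results and methods} \label{sec:results}

From now on $K$ is a subfield of $\cc$. Theorem~\ref{th:main} comes from a reduction which applies to polynomial systems. An {\em elementary system} is a list of equations of the form
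\begin{equation} \label{eq:elem}
x_l = \alpha_0+\alpha_1 x_i+\alpha_2 x_j+\alpha_3 x_ix_j,
\end{equation}
where the $\alpha$'s are constants and the indices $i,j,l$ need not be distinct. Every polynomial system can be put in this form with the help of auxiliary variables. We denote by $\unsat_K(\Sigma)$ the smallest fraction of the equations of $\Sigma$ that are violated by an assignment with values in $K$.

\begin{theorem} \label{th:systems}
There is an absolute constant $c>0$ with the following property. Let $\Sigma$ be an elementary system in which each variable occurs in at most $b$ equations. One can construct from $\Sigma$, with polynomially many arithmetic operations and equality tests, two matrices $X,Y$ of some size $n$ with $\rk[X,Y]=n/4$ such that
$$\Big(1+\frac{c}{b}\unsat_K(\Sigma)\Big)\frac{9n}{8} \ \leq\ r\ \leq\ \big(1+\unsat_K(\Sigma)\big)\frac{9n}{8}.$$
Here $K$ is any subfield of $\cc$ containing the coefficients of $\Sigma$, and $r$ is any of $\rk_K(I_n,X,Y)$, $\ext_K(X,Y)$, $\dext_K(X,Y)$. For rational coefficients, the construction runs in polynomial time in the bit model.
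\end{theorem}

Theorem~\ref{th:main} follows from this result and from the PCP theorem. The real and complex PCP theorems of Baartse and Meer~\cite{baartse} give a second consequence.

\begin{corollary} \label{cor:bss}
Let $K=\rr$ or $K=\cc$. For some $\delta>0$, approximating the rank of tensors in $K^{n \times n \times 3}$ within a factor $1+\delta$ is $\mathrm{NP}_K$-hard in the Blum--Shub--Smale model. In that model it is therefore as hard as computing exactly the rank of arbitrary tensors of order~3.
\end{corollary}

Our result on the border rank $\brk(T)$ is conditional. It assumes the Small Set Expansion Hypothesis of Raghavendra and Steurer~\cite{rs}. The consequence of this hypothesis that we use is stated in the appendix.

\begin{theorem} \label{th:border}
Assume the Small Set Expansion Hypothesis. There are constants $0<\delta_1<\delta_2$ such that, for rational tensors of format $n \times n \times 3$, it is NP-hard to distinguish $\rk_\qq(T) \leq (1+\delta_1)9n/8$ from $\brk_\cc(T) \geq (1+\delta_2)9n/8$.
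\end{theorem}

Let us explain where the difficulty lies. With three slices, we cannot give a slice to each variable of $\Sigma$. We could try to give each variable its own eigenvalue, but a perturbation of rank one can move all the eigenvalues of a matrix with simple spectrum. An algorithm which approximates the rank is free to make perturbations of rank proportional to $n$, and the variables must remain distinguishable after such perturbations.

The proof has two parts. In the first one we start from a bounded number of arbitrary linear maps. We construct a tensor whose excess over Strassen's bound measures how close these maps come to having a common invariant subspace complementary to a given subspace. This uses a bounded number of eigenvalues, and so it loses only a constant factor.

In the second part we attach to each variable and each equation its own irreducible representation of $SL_3(\ff_2[u])$. This group has twelve generators and has property~(T). A subspace which is almost invariant under the generators must be close, in dimension, to a subrepresentation. A subrepresentation splits along the variables, and we read an assignment from it. Four more linear maps check all the equations at once.

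The use of property~(T) to control almost invariant subspaces is due to Lubotzky and Zelmanov~\cite{lz}, who treat irreducible representations. We need reducible ones, and for them we add a rescaling argument of Kempf--Ness type~\cite{kn,grs}. This step uses Hermitian geometry, which is why we do not treat fields of positive characteristic. Our encoding of equations by inclusions of lines is in the spirit of Reineke~\cite{reineke}. The constant $\delta$ that we obtain is very small, and we have not tried to optimize it.

\subsection{Connection to hardness and barrier results}

H{\aa}stad~\cite{hastad} proved that tensor rank is NP-hard. Shitov~\cite{shitov} and Schaefer and \v{S}tefankovi\v{c}~\cite{ss} showed that it is equivalent to solving polynomial systems. Like ours, their reductions go through rank minimization for matrices. Hardness of approximation was established in~\cite{bijl,swz,swernofsky}. In particular, Swernofsky~\cite{swernofsky} obtains every factor below $1+1/1852$, over every field. Diagonalizable commuting extensions of unboundedly many matrices are as hard as tensor rank, see~\cite[Section~7]{koiran24b} and~\cite{shitov25}. In all these constructions the number of slices grows with the instance. Dvir~\cite{dvir} used dimension expanders for a different purpose, namely to construct explicit tensors of rank $(2-\epsilon)n$ with a number of slices depending only on $\epsilon$.

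Known barriers~\cite{egow,lovitz} bound the size of the lower bounds that linear flattenings can prove. The commutation approach of~\cite{koiran20} is not subject to them, because it characterizes tensor rank. Theorem~\ref{th:main} gives a limitation of another kind, which applies to every method. Suppose that each rational tensor $T$ with three slices had a proof, of polynomial size and checkable in polynomial time, of a lower bound at least equal to $\rk_\cc(T)/(1+\delta)$. We could then certify that the instances in case~(ii) are not in case~(i), and NP would be equal to coNP. This is a worst-case statement. It does not rule out strong lower bounds for well chosen tensors.

\subsection{Organization of the paper}

Section~\ref{sec:background} contains notation and basic facts. The first part of the proof occupies Sections~\ref{sec:sylvester} and~\ref{sec:subspaces}. The second part begins in Section~\ref{sec:groups} and ends in Section~\ref{sec:systems}, where we prove Theorems~\ref{th:main} and~\ref{th:systems} and Corollary~\ref{cor:bss}. Border rank is treated in the appendix.

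\section{Background on tensor rank and subspaces} \label{sec:background}

A tensor with slices $T_0,T_1,T_2 \in M_n(K)$ has rank at most $r$ if and only if
\begin{equation} \label{eq:slices}
T_i=UD_iV \qquad (i=0,1,2)
\end{equation}
for some $U \in M_{n,r}(K)$, some $V \in M_{r,n}(K)$ and some diagonal matrices $D_i$. The rank is unchanged if all slices are multiplied by the same invertible matrix. The next lemma is taken from the proof of Theorem~\ref{th:strassen}, see~\cite{strassen} and the appendix of~\cite{koiran20}.

\begin{lemma} \label{lem:ext}
If $T_0$ and $D_0$ are invertible in~(\ref{eq:slices}), then $(T_0^{-1}T_1,T_0^{-1}T_2)$ has a diagonalizable commuting extension of size $r$.
\end{lemma}
\begin{proof}
Let $U'=T_0^{-1}UD_0$, so that $U'V=I_n$. Append to the columns of $V$ a basis of $\ker U'$. The resulting matrix $V'$ is invertible, and $U'$ is made of the first $n$ rows of $V'^{-1}$. The matrices $V'^{-1}D_0^{-1}D_iV'$ for $i=1,2$ form the required extension.
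\end{proof}

For two subspaces $U,U'$ of a finite dimensional space, let
$$\dd(U,U')=\dim U-\dim(U \cap U'), \qquad d(U,U')=\dd(U,U')+\dd(U',U).$$
The number $\dd(U,U')$ is the least dimension of a subspace $U''$ such that $U \subseteq U'+U''$. It follows that $\dd$ and $d$ satisfy the triangle inequality, and that $\dd(FU,FU') \leq \dd(U,U')$ for every linear map $F$. We also have
\begin{equation} \label{eq:sym}
d(U,U')=2\dd(U,U')+\dim U'-\dim U.
\end{equation}
The {\em defect} of a subspace $W$ with respect to endomorphisms $F_1,\ldots,F_q$ is
$$\dft(W)=\max_j \dd(F_jW,W).$$
Note that $\dd(F_jW,W)$ is the codimension in $W$ of $\{w \in W : F_jw \in W\}$. By the triangle inequality,
\begin{equation} \label{eq:lip}
\dft(U) \leq \dft(W)+d(U,W).
\end{equation}
The {\em graph} of a matrix $Z$ is the subspace of all pairs $(x,Zx)$.

\section{Commuting extensions: from tensors to Sylvester equations} \label{sec:sylvester}

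In this section we fix a diagonal matrix $\Delta \in M_{2k}(K)$ and a matrix $\Psi_0 \in M_{2k}(K)$ such that
$$M=[\Delta,\Psi_0] \quad \text{is invertible.}$$
Every solution $\Psi$ of the Sylvester equation $[\Delta,\Psi]=M$ has rank at least $k$. We construct a tensor which nearly meets Strassen's bound only if this equation has an approximate solution of rank close to $k$.

\subsection{The construction}

Let $n=8k$ and
\begin{equation} \label{eq:A}
A=\begin{pmatrix} I&0&\Psi_0&\Psi_0\\ 0&2I&\Psi_0&\Psi_0\\ 0&0&3I&0\\ 0&0&0&4I \end{pmatrix},
\qquad \Lambda=\diag(\Delta,\Delta,\Delta,\Delta).
\end{equation}
The pair {\em associated} with $(\Delta,\Psi_0)$ is $(A^{-1},A^{-1}\Lambda)$. The associated tensor is $T=(I_n,A^{-1},A^{-1}\Lambda)$. It has the same rank as $(A,I_n,\Lambda)$.

In order to apply Lemma~\ref{lem:ext} we will have to change the first slice. Let $\alpha,\beta \in K$ be such that $A'=A+\alpha I_n+\beta\Lambda$ is invertible. We then say that $(X,Y)=(A'^{-1},A'^{-1}\Lambda)$ is an {\em admissible pair}. The associated pair is admissible.

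\begin{lemma} \label{lem:J}
For every admissible pair there are matrices $J \in M_{n,2k}(K)$ and $J' \in M_{2k,n}(K)$ such that:
\begin{itemize}
\item[(i)] $[X,Y]=JMJ'$.
\item[(ii)] $YJ=XJ\Delta$, and the $4k$ columns of $J$ and $XJ$ are linearly independent.
\item[(iii)] $J'Y=\Delta J'X$, and the $4k$ rows of $J'$ and $J'X$ are linearly independent.
\end{itemize}
In particular, $\rk[X,Y]=2k$.
\end{lemma}
\begin{proof}
The diagonal blocks of $A'$ are the invertible diagonal matrices $\Theta_i=(i+\alpha)I+\beta\Delta$. We have
$$[X,Y]=A'^{-2}[\Lambda,A']A'^{-1}, \qquad [\Lambda,A']=(I,I,0,0)^T\,M\,(0,0,I,I).$$
Hence (i) holds with $J=(\Theta_1^{-2},\Theta_2^{-2},0,0)^T$ and $J'=(0,0,\Theta_3^{-1},\Theta_4^{-1})$. For these matrices,
$$XJ=(\Theta_1^{-3},\Theta_2^{-3},0,0)^T, \qquad J'X=(0,0,\Theta_3^{-2},\Theta_4^{-2}).$$
The identities in (ii) and (iii) hold because diagonal matrices commute. The independence properties follow from $\Theta_2-\Theta_1=\Theta_4-\Theta_3=I$.
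\end{proof}

\subsection{Extensions of nearly minimal size}

Fix an admissible pair $(X,Y)$. By Lemma~\ref{lem:J} we can choose $R,S \in M_{2k,n}(K)$ and $R',S' \in M_{n,2k}(K)$ with
$$RJ=I,\quad SJ=0,\quad SXJ=I, \qquad J'R'=I,\quad J'S'=0,\quad J'XS'=I.$$
For an arbitrary pair $(X_1,X_2)$ of matrices of size $n$, put
\begin{align*}
\widetilde M&=R[X_1,X_2]R', \\
\widetilde J&=[X_1,X_2]R'\widetilde M^{-1}, & \widetilde J'&=\widetilde M^{-1}R[X_1,X_2],\\
\Pi&=I_n-\widetilde JR, & \Pi'&=I_n-R'\widetilde J',\\
\widetilde\Delta&=(S\Pi X_1\widetilde J)^{-1}S\Pi X_2\widetilde J, &
\widetilde\Delta'&=\widetilde J'X_2\Pi'S'(\widetilde J'X_1\Pi'S')^{-1}.
\end{align*}
These are rational functions of $(X_1,X_2)$. At the point $(X,Y)$ we have $\widetilde J=J$, $\widetilde J'=J'$, $S\Pi=S$ and $\Pi'S'=S'$. The three inverses therefore exist at this point, and
\begin{equation} \label{eq:center}
\widetilde M=M, \qquad \widetilde\Delta=\widetilde\Delta'=\Delta \qquad \text{for } (X_1,X_2)=(X,Y).
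\end{equation}
Other values of $(X_1,X_2)$ will be needed only in the appendix.

\begin{lemma} \label{lem:extract}
Suppose that the three inverses exist at $(X_1,X_2)$, and that this pair has a commuting extension of size $9k+e$ over $K$. Then $e \geq 0$, and there is a matrix $\Psi \in M_{2k}(K)$ such that
$$\rk\Psi \leq k+e, \qquad \rk(\widetilde M-\widetilde\Delta\Psi+\Psi\widetilde\Delta') \leq 12e.$$
\end{lemma}
\begin{proof}
Write the two matrices of the extension as $\left(\begin{smallmatrix} X_i&B_i\\ C_i&H_i\end{smallmatrix}\right)$, where $B_i$ has $k+e$ columns. As in~\cite{strassen,koiran24a}, commutation gives
\begin{align}
[X_1,X_2]&=B_2C_1-B_1C_2, \label{eq:c1}\\
X_1B_2-X_2B_1&=B_2H_1-B_1H_2, \label{eq:c2}\\
C_2X_1-C_1X_2&=H_1C_2-H_2C_1. \label{eq:c3}
\end{align}
The space $\mathcal B=\Ima B_1+\Ima B_2$ has dimension at most $2k+2e$. By~(\ref{eq:c1}) it contains $\Ima\widetilde J$. Since $R\widetilde J=I$, the latter space has dimension $2k$ and is annihilated by $\Pi$. Hence $e \geq 0$ and $\dim\Pi\mathcal B \leq 2e$.

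By~(\ref{eq:c2}), the matrix $S\Pi(X_1B_2-X_2B_1)$ has rank at most $2e$. Substitute $B_i=\widetilde JRB_i+\Pi B_i$ in this expression. Each $\Pi B_i$ has rank at most $2e$, so
$$\rk\big((S\Pi X_1\widetilde J)RB_2-(S\Pi X_2\widetilde J)RB_1\big) \leq 6e.$$
In other words, $\rk(RB_2-\widetilde\Delta RB_1) \leq 6e$. The same argument applied to the rows of $C_1$ and $C_2$, with~(\ref{eq:c3}) in place of~(\ref{eq:c2}), gives $\rk(C_2R'-C_1R'\widetilde\Delta') \leq 6e$.

Let $\Psi=RB_1C_1R'$. Its rank is at most $k+e$, and by~(\ref{eq:c1}),
\[
\widetilde M-\widetilde\Delta\Psi+\Psi\widetilde\Delta'=(RB_2-\widetilde\Delta RB_1)C_1R'-RB_1(C_2R'-C_1R'\widetilde\Delta'). \qedhere
\]
\end{proof}

\begin{proposition} \label{prop:sylvester}
Let $(X,Y)$ and $T$ be associated with $(\Delta,\Psi_0)$, and let $r$ be any of $\rk_K(T)$, $\ext_K(X,Y)$, $\dext_K(X,Y)$.
\begin{itemize}
\item[(i)] If $Z \in M_{2k}(K)$ commutes with $\Delta$, then $r \leq 8k+\rk(\Psi_0-Z)$.
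\item[(ii)] We have $r=9k+e$ with $e \geq 0$, and there is a matrix $Z \in M_{2k}(K)$ such that $\rk(\Psi_0-Z) \leq k+e$ and $\rk[\Delta,Z] \leq 12e$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), let $A_Z$ be obtained from $A$ by replacing $\Psi_0$ with $Z$. This matrix commutes with $\Lambda$ and is annihilated by $(x-1)(x-2)(x-3)(x-4)$. Thus $A_Z$ and $\Lambda$ are simultaneously diagonalizable over $K$, and $(A_Z,I_n,\Lambda)$ has a decomposition~(\ref{eq:slices}) of length $n$ with $D_0$ invertible. The matrix $A-A_Z$ has the same rank as $\Psi_0-Z$. Adding this many terms to the first slice gives a decomposition of $(A,I_n,\Lambda)$ in which $D_0$ is still invertible. This bounds the rank, and Lemma~\ref{lem:ext} bounds $\dext_K$ and $\ext_K$.

For (ii), we claim that some admissible pair has a commuting extension of size $r$. This is clear unless $r=\rk_K(T)$. In that case, take a decomposition~(\ref{eq:slices}) of $(A,I_n,\Lambda)$ of length $r$. By minimality, no diagonal position vanishes in all three $D_i$. Since $K$ is infinite, we can choose $\alpha,\beta$ so that $D_0+\alpha D_1+\beta D_2$ and $A+\alpha I_n+\beta\Lambda$ are both invertible. The claim then follows from Lemma~\ref{lem:ext}.

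By Lemma~\ref{lem:extract} and~(\ref{eq:center}), there is a matrix $\Psi$ of rank at most $k+e$ with $\rk(M-[\Delta,\Psi]) \leq 12e$. We take $Z=\Psi_0-\Psi$.
\end{proof}

\section{Sylvester equations: from low rank solutions to almost invariant subspaces} \label{sec:subspaces}

Let $F_1,\ldots,F_q$ be endomorphisms of $E=K^s \oplus K^s$, where $q \geq 3$, and let $k=qs$. We write a vector of $E$ as $a=(a',a'')$. Our goal is to choose $\Delta$ and $\Psi_0$ so that the matrices $Z$ of Proposition~\ref{prop:sylvester} correspond to subspaces of $E$ with small defect.

\subsection{The construction}

For a scalar $t$, define an endomorphism $\Phi$ of $E^q$ by
$$(\Phi a)_j=a_j+t\,a_{j-1}+t\,F_ja_{j-2},$$
with indices taken modulo $q$. Let $L$ be the subspace of $E^q \oplus E^q$ made of the pairs $(a,b)$ with $b=\Phi a$. We identify $E^q \oplus E^q$ with $K^{2k} \oplus K^{2k}$ through the coordinates
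$$x=(a'_1,\ldots,a'_q,b''_1,\ldots,b''_q), \qquad y=(a''_1,\ldots,a''_q,b'_1,\ldots,b'_q).$$
Let $\Delta=\diag(I_s,2I_s,\ldots,2qI_s)$. The map $\widehat\Delta:(x,y) \mapsto (\Delta x,\Delta y)$ multiplies $a_j$ by $j$ and $b_j$ by $q+j$. Its eigenspaces are the $2q$ copies of $E$.

Let $\Delta_1$ be the endomorphism of $E^q$ which multiplies $a_j$ by $j$. We choose $t \neq 0$ so that the three maps
$$\Phi, \qquad a \mapsto (a',(\Phi a)''), \qquad (\Delta_1+qI)\Phi-\Phi\Delta_1$$
are invertible. They are invertible at $t=0$, and their determinants have degree at most $2k$ in $t$. Hence a suitable $t$ can be found in $\{1,\ldots,6k+1\}$.

The second condition says that, in the coordinates $(x,y)$, the space $L$ is the graph of a matrix $\Psi_0 \in M_{2k}(K)$. The third one says that $\widehat\Delta$ maps no nonzero vector of $L$ into $L$. Now $\widehat\Delta(x,\Psi_0x)$ belongs to $L$ exactly when $[\Delta,\Psi_0]x=0$. So $[\Delta,\Psi_0]$ is invertible, and Section~\ref{sec:sylvester} applies.

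\begin{lemma} \label{lem:cycle}
Let $\Gamma=P_1 \oplus\cdots\oplus P_q \oplus Q_1 \oplus\cdots\oplus Q_q$, where each summand is a subspace of the corresponding copy of $E$. Suppose that $\dim(\Gamma \cap L) \geq \frac12\dim\Gamma-f$. Then any two of these $2q$ subspaces of $E$ are at distance at most $5qf$, and $\dft(P_1) \leq 11qf$.
\end{lemma}
\begin{proof}
Let $P=\bigoplus P_j$, $Q=\bigoplus Q_j$ and $P^0=\{a \in P : \Phi a \in Q\}$. By hypothesis, $\dim P+\dim Q \leq 2\dim P^0+2f$. Both $P$ and $Q$ have dimension at least $\dim P^0$, since $\Phi$ is injective. Therefore
$$\dim P-\dim P^0 \leq 2f, \qquad \dim Q-\dim P \leq 2f.$$
In particular, $P^0$ meets the summand $P_j$ in a subspace of codimension at most $2f$. If $w$ lies in this subspace, its image under $\Phi$ has components $w$, $tw$, $tF_{j+2}w$ in the three distinct positions $j$, $j+1$, $j+2$. This shows that each of the numbers
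$$\dd(P_j,Q_j), \qquad \dd(P_j,Q_{j+1}), \qquad \dd(F_{j+2}P_j,Q_{j+2})$$
is at most $2f$. By~(\ref{eq:sym}), each of the two sums $\sum_j d(P_j,Q_j)$ and $\sum_j d(P_j,Q_{j+1})$ is at most $4qf+2f \leq 5qf$. Together they give the length of the cycle $Q_1,P_1,Q_2,P_2,\ldots,Q_q,P_q$. The first assertion follows by going around the cycle in the shorter direction. Finally, for every $j$,
\[
\dd(F_{j+2}P_1,P_1) \leq \dd(P_1,P_j)+\dd(F_{j+2}P_j,Q_{j+2})+\dd(Q_{j+2},P_1) \leq 11qf. \qedhere
\]
\end{proof}

\begin{proposition} \label{prop:defect}
Let $(X,Y)$ and $T$ be associated with the above $(\Delta,\Psi_0)$. Let $9k+e$ be any of $\rk_K(T)$, $\ext_K(X,Y)$, $\dext_K(X,Y)$.
\begin{itemize}
\item[(i)] If $W \subseteq E$ is the graph of a matrix in $GL_s(K)$, then $e \leq q\dft(W)$.
\item[(ii)] The graph of some matrix in $M_s(K)$ has defect at most $275q^2e$.
\end{itemize}
\end{proposition}
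\begin{proof}
Let $W$ be the graph of $Z_0 \in GL_s(K)$. In the coordinates $(x,y)$, the space $\Gamma=W^{2q}$ is the graph of
$$Z=\diag(Z_0,\ldots,Z_0,Z_0^{-1},\ldots,Z_0^{-1}),$$
which commutes with $\Delta$. The space $\Gamma \cap L$ is isomorphic to $\ker(\Psi_0-Z)$. It is also isomorphic to the space of all $a \in W^q$ such that $F_ja_{j-2} \in W$ for every $j$. Its dimension is thus at least $k-q\dft(W)$, and (i) follows from Proposition~\ref{prop:sylvester}.(i).

For (ii), take $Z$ from Proposition~\ref{prop:sylvester}.(ii). Cut it into blocks of size $s$, and let $Z^{\mathrm d}$ be its block diagonal part. Block $(i,j)$ of $[\Delta,Z]$ is $(i-j)Z_{ij}$. Each of the $2q$ block rows of $Z-Z^{\mathrm d}$ is therefore obtained from a block row of $[\Delta,Z]$ by rescaling columns, and has rank at most $12e$. It follows that
$$\rk(\Psi_0-Z^{\mathrm d}) \leq k+e+24qe \leq k+25qe.$$
The graph of $Z^{\mathrm d}$ satisfies the hypothesis of Lemma~\ref{lem:cycle} with $f=25qe$, and its summand $P_1$ is the graph of $Z_{11}$.
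\end{proof}

\subsection{Removing the invertibility condition}

Let $\cV=\cV_0 \oplus \cV_1$ be a space of dimension $s$. A {\em section} is a subspace of $\cV$ on which the projection $\pi:\cV \to \cV_0$ is bijective.

\begin{lemma} \label{lem:pad}
Given endomorphisms $f_1,\ldots,f_q$ of $\cV$, one can construct endomorphisms $F_1,\ldots,F_q$ of $E=\cV \oplus \cV$ such that:
\begin{itemize}
\item[(i)] If a section has defect $\rho$, the graph of some invertible endomorphism of $\cV$ has defect at most $\rho$.
\item[(ii)] If the graph of an endomorphism of $\cV$ has defect $\rho$, some section has defect at most $\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Define $\sigma:E \to \cV$ and $\iota:\cV \to E$ by
$$\sigma(a_0,a_1;b_0,b_1)=(a_0,b_1-a_1), \qquad \iota(w_0,w_1)=(w_0,0;w_0,w_1).$$
Then $\sigma\iota$ is the identity. We set $F_j=\iota f_j\sigma$.

A section $W$ is the graph of a map $Z:\cV_0 \to \cV_1$. Let $W'$ be the graph of the invertible map $(a_0,a_1) \mapsto (a_0,Za_0+a_1)$. We have $\sigma W'=W$ and $\iota W \subseteq W'$, which proves (i).

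Conversely, let $W'$ be a graph of defect $\rho$, and let $W''$ be its subspace defined by $a_1=0$. The map $\sigma$ sends $W''$ bijectively onto a section $W$. For all $z$ in a subspace of $W''$ of codimension at most $\rho$, we have $F_jz \in W'$. For such $z$ we even have $F_jz \in W''$, because $a_1=0$ on the image of $\iota$. Hence $f_j\sigma z=\sigma F_jz \in W$.
\end{proof}

\section{Group representations: from almost invariant subspaces to invariant subspaces} \label{sec:groups}

Let $G=SL_3(\ff_2[u])$. This group is generated by the twelve elementary matrices $e_{ij}(1)$ and $e_{ij}(u)$, where $i \neq j$. We call them $g_1,\ldots,g_{12}$. The group $G$ has Kazhdan's property~(T), see~\cite{kazhdan} or~\cite[Theorem~1.1]{ej}. This means that there is a constant $\kappa>0$ such that, for every unitary representation of $G$ and every vector $\xi$,
\begin{equation} \label{eq:T}
\kappa\,\|\xi-\bar\xi\| \leq \max_i\|g_i\xi-\xi\|,
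\end{equation}
where $\bar\xi$ is the orthogonal projection of $\xi$ on the space of invariant vectors.

\begin{lemma} \label{lem:reps}
Given an integer $\nu$, one can construct in time polynomial in $\nu$ a list of $\nu$ representations of $G$ by integer matrices of a common size $N$. Over $\cc$, they are irreducible, pairwise non-isomorphic, and unitary for suitable inner products.
\end{lemma}
\begin{proof}
There are at least $2^h/(2h)$ irreducible polynomials of degree $h$ in $\ff_2[u]$. Take the least $h$ for which this bound is at least $\nu$. For each irreducible $f$ of degree $h$, the group $G$ maps onto $SL_3(\ff_2[u]/(f))$. It therefore acts 2-transitively on the projective plane over this field. By 2-transitivity, the complex functions on the plane with sum zero form an irreducible unitary representation $V_f$. Its dimension is $N=4^h+2^h$, and $G$ acts by integer matrices in the basis of differences $\mathbf 1_p-\mathbf 1_{p_0}$. The element $e_{12}(f)$ acts trivially on $V_f$, but not on $V_{f'}$ for $f' \neq f$.
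\end{proof}

The constant in the next lemma depends neither on the number of irreducible summands nor on their multiplicities. The first paragraph of the proof is the argument of~\cite{lz}. The remainder follows the gradient flow approach to geometric invariant theory~\cite{grs}, and we give it in full.

\begin{lemma} \label{lem:rigid}
Let $V$ be a finite dimensional unitary representation of $G$. Let $W \subseteq V$ have defect $\rho$ with respect to $g_1,\ldots,g_{12}$. Then there is a $G$-invariant subspace $U$ such that
$$d(W,U) \leq 4\rho/\kappa^2.$$
If the representation and $W$ are defined over $K$, then $U$ can be chosen to be defined over $K$.
\end{lemma}
\begin{proof}
Let $D=\dim V$ and $w=\dim W$. The group acts unitarily by conjugation on $\operatorname{End}(V)$, equipped with the Hilbert--Schmidt norm. The invariant vectors form the commutant $\mathcal A$, an algebra which is closed under adjoints. For an invertible $a \in \mathcal A$, let $P_a$ be the orthogonal projector on $aW$. The space $aW$ also has defect $\rho$, so
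$$\|g_iP_ag_i^{-1}-P_a\|^2=2w-2\tr(g_iP_ag_i^{-1}P_a) \leq 2w-2\dim(g_iaW \cap aW) \leq 2\rho.$$
Put $\eta=2\rho/\kappa^2$. By~(\ref{eq:T}) we have $\|P_a-\bar P_a\|^2 \leq \eta$ for all $a$.

The operator $\bar P_a$ is the average of the conjugates of $P_a$ over the closure of the image of $G$. Hence $H_a=\bar P_a-I/2$ is a Hermitian element of $\mathcal A$ with spectrum in $[-1/2,1/2]$. It is the projection of $P_a-I/2$ on $\mathcal A$, and $\|P_a-I/2\|^2=D/4$. Therefore
\begin{equation} \label{eq:H}
\tr\big(H_a(P_a-I/2)\big)=\|H_a\|^2 \geq D/4-\eta.
\end{equation}

Consider in $\mathcal A$ the differential equation $\dot a=-H_aa$ with $a(0)=I$. The operator norms of $a(t)$ and $a(t)^{-1}$ are at most $e^{t/2}$, so the solution exists for all $t \geq 0$. Let $\Omega:\cc^w \to V$ be an isometry onto $W$, and let
$$\varphi(t)=\log\det(\Omega^*a^*a\Omega)-\log|\det a|.$$
We have $\varphi(0)=0$. Since $P_a=a\Omega(\Omega^*a^*a\Omega)^{-1}\Omega^*a^*$, we obtain from~(\ref{eq:H}) that
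$$\dot\varphi=-2\tr(H_aP_a)+\tr H_a \leq -D/2+2\eta.$$
For $t>0$, write $a^*a=\exp(t(2B_t-I))$. Here $B_t$ is a Hermitian element of $\mathcal A$ with spectrum in $[0,1]$. The inequality $\varphi(t) \leq t(-D/2+2\eta)$ becomes
\begin{equation} \label{eq:flow}
\frac1t\log\det(\Omega^*e^{2tB_t}\Omega) \leq w+\tr B_t-D+2\eta.
\end{equation}

By compactness, there is a sequence $t \to \infty$ along which the ordered eigenvalues of $B_t$ converge, together with a corresponding orthonormal basis of eigenvectors. Let $B \in \mathcal A$ be the limit of $B_t$, with eigenvalues $\beta_1 \geq\cdots\geq \beta_D$. Write $\Omega$ as a $D \times w$ matrix in the limit basis. Let $\mathcal I$ be the set of indices of the rows which are not in the span of the preceding rows. The corresponding minor is nonzero. Hence the same minor, computed in the eigenbasis of $B_t$, stays bounded away from zero for large $t$ in the sequence. Expand the determinant in~(\ref{eq:flow}) by the Cauchy--Binet formula. All terms are nonnegative, and keeping only the term $\mathcal I$ gives in the limit
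\begin{equation} \label{eq:weight}
2\sum_{i \in \mathcal I}\beta_i \leq w+\tr B-D+2\eta.
\end{equation}

For $\theta \in [0,1]$, let $U_\theta$ be the sum of the eigenspaces of $B$ with eigenvalue at most $\theta$. It is $G$-invariant because $B \in \mathcal A$. By the choice of $\mathcal I$, the number of $i \in \mathcal I$ with $\beta_i>\theta$ is $w-\dim(W \cap U_\theta)$. Thus
$$\sum_{i \in \mathcal I}\beta_i=\int_0^1\big(w-\dim(W \cap U_\theta)\big)\,\mathrm d\theta, \qquad \tr B=\int_0^1(D-\dim U_\theta)\,\mathrm d\theta.$$
With these two identities, (\ref{eq:weight}) reads $\int_0^1 d(W,U_\theta)\,\mathrm d\theta \leq 2\eta$. Some $U_\theta$ therefore satisfies the required bound.

It remains to deal with the field of definition. For all subspaces $U,U'$ we have $W \cap (U+U') \supseteq (W \cap U)+(W \cap U')$, and consequently
$$d(W,U+U')+d(W,U \cap U') \leq d(W,U)+d(W,U').$$
So the invariant subspaces closest to $W$ are closed under sums, and one of them contains all the others. If the representation and $W$ are defined over $K$, this subspace is stable under all automorphisms of $\cc$ which fix $K$. Its reduced echelon basis then has entries in $K$.
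\end{proof}

\section{Polynomial systems: from invariant subspaces to assignments} \label{sec:systems}

Let $\Sigma$ be an elementary system of $p$ equations, in which every variable occurs in at least one and at most $b$ equations. By a {\em site} we mean a variable or an equation of $\Sigma$. There are at most $4p$ sites.

We give to each site $v$ its own representation $V_v=K^N$ from Lemma~\ref{lem:reps}. We also give it a space $M_v$, on which $G$ acts trivially. For a variable this space is $K^2$, with coordinates $(z_0,z_1)$. For an equation it is $K^4$, with coordinates $(z_0,z_1,z_2,z_3)$. Let
$$\cV=\bigoplus_v V_v \otimes M_v.$$
Its dimension $s$ satisfies $4pN \leq s \leq 10pN$. We write $\cV=\cV_0 \oplus \cV_1$, where $\cV_0$ corresponds to the coordinate $z_0$ at each site and $\cV_1$ to the other coordinates.

To an equation $v$ of the form~(\ref{eq:elem}) we attach four linear maps defined on $M_v$:
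\begin{align*}
\phi_1(z)&=(z_0,z_1) \in M_{x_i}, & \phi_2(z)&=(z_2,z_3) \in M_{x_i},\\
\phi_3(z)&=(z_0,z_2) \in M_{x_j}, & \phi_4(z)&=(z_0,\alpha_0z_0+\alpha_1z_1+\alpha_2z_2+\alpha_3z_3) \in M_{x_l}.
\end{align*}
Suppose that each variable $x$ has a value $\xi_x$, and let $L_x \subseteq M_x$ be the line spanned by $(1,\xi_x)$. Let $z \in M_v$ satisfy $z_0=1$. The first three maps send $z$ into the respective lines if and only if
\begin{equation} \label{eq:honest}
z=(1,\xi_{x_i},\xi_{x_j},\xi_{x_i}\xi_{x_j}).
\end{equation}
When this holds, $\phi_4(z)$ belongs to $L_{x_l}$ if and only if the equation is satisfied.

For $h=1,\ldots,4$ we define an endomorphism $f_h$ of $\cV$. It vanishes on the summands of the variables. It maps the summand of each equation to the summand of the appropriate variable by $I_N \otimes \phi_h$. In the next proposition, defects are taken with respect to the sixteen maps $g_1,\ldots,g_{12},f_1,\ldots,f_4$.

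\begin{proposition} \label{prop:assign}
Let $\rho$ be the least defect of a section of $\cV$. There is an absolute constant $C$ such that
$$\rho \ \leq\ pN\unsat_K(\Sigma) \ \leq\ Cb\rho.$$
\end{proposition}
\begin{proof}
Take an optimal assignment. Define the lines $L_x$ as above, and for an equation $v$ let $L_v$ be spanned by~(\ref{eq:honest}). Then $W=\bigoplus V_v \otimes L_v$ is a section. It is invariant under all our maps except possibly $f_4$. Each violated equation contributes at most $N$ to $\dd(f_4W,W)$, and the other equations contribute nothing. This proves the first inequality.

Now let $W$ be a section of defect $\rho$, and let $\gamma=4\rho/\kappa^2$. By Lemma~\ref{lem:rigid} there is a $G$-invariant subspace $U$, defined over $K$, with $d(W,U) \leq \gamma$. The $V_v$ are absolutely irreducible and pairwise non-isomorphic. By Schur's lemma,
$$U=\bigoplus_v V_v \otimes L_v$$
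for some subspaces $L_v \subseteq M_v$.

Call a site {\em bad} if $z_0:L_v \to K$ is not bijective. Since $W$ is a section, $U \cap \ker\pi$ has dimension at most $\dd(U,W)$, and $\pi U$ has codimension at most $\dd(W,U)$ in $\cV_0$. Each bad site contributes at least $N$ to this dimension or to this codimension. So there are at most $\gamma/N$ bad sites. For a variable $x$ which is not bad, let $\xi_x \in K$ be such that $(1,\xi_x)$ spans $L_x$. We give the value $0$ to the bad variables.

Call a variable $x$ {\em faulty} if, for some $h$ and some equation $v$, the map $\phi_h$ goes from $M_v$ to $M_x$ and $\phi_h(L_v) \not\subseteq L_x$. We have
$$f_hU=\bigoplus_x K^N \otimes \sum_v\phi_h(L_v),$$
where the inner sum is over the equations whose $h$-th map has target $M_x$. A faulty variable therefore contributes at least $N$ to one of the four numbers $\dd(f_hU,U)$. By~(\ref{eq:lip}), there are at most $4(\rho+\gamma)/N$ faulty variables.

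An equation is satisfied if it is not bad and none of its variables is bad or faulty. The number of violated equations is thus at most $b(4\rho+5\gamma)/N$, and we can take $C=4+20/\kappa^2$.
\end{proof}

We can now prove the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{th:systems}]
Apply Lemma~\ref{lem:pad} to our $q=16$ maps, and then the construction of Section~\ref{sec:subspaces}. We obtain $X,Y$ of size $n=8k$ with $\rk[X,Y]=2k$, where $k=16s$ lies between $64pN$ and $160pN$. The construction consists of determinants, inverses and products of matrices of polynomial size. It takes place in the field generated by the coefficients of $\Sigma$ and does not depend on $K$. Over $\qq$, these operations take polynomial time in the bit model.

Write $r=9k+e$. By Proposition~\ref{prop:defect} and Lemma~\ref{lem:pad}, we have $e \leq 16\rho$ and $\rho \leq 275 \cdot 16^2e$. Proposition~\ref{prop:assign} then gives
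$$\frac{k\unsat_K(\Sigma)}{160 \cdot 275 \cdot 16^2\,Cb} \ \leq\ e\ \leq\ \frac k4\unsat_K(\Sigma).$$
The theorem follows since $9k=9n/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use the PCP theorem~\cite{almss} in the form given by Feige~\cite{feige}. Consider 3-CNF formulas in which each variable occurs in five clauses. For some $\epsilon>0$, it is NP-hard to distinguish the satisfiable formulas from those where every assignment violates at least a fraction $\epsilon$ of the clauses.

Represent the two literals of a variable $x$ by $x$ and $1-x$. For each clause $\ell_1 \vee \ell_2 \vee \ell_3$, introduce a new variable $y$ and the two elementary equations
$$y=(1-\ell_1)(1-\ell_2), \qquad y=y\ell_3.$$
This gives a system $\Sigma$ with $b=5$. If the formula is satisfiable, then $\unsat_\qq(\Sigma)=0$. Conversely, take any complex assignment, and declare $x$ true when its value is $1$. If both equations of a clause hold, one of the $\ell_i$ is equal to $1$ and the clause is satisfied. Hence $\unsat_\cc(\Sigma) \geq \epsilon/2$ for the negative instances. By Theorem~\ref{th:systems}, any $\delta<c\epsilon/10$ is suitable.
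\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bss}]
For $K=\rr$ and $K=\cc$, Baartse and Meer~\cite{baartse} reduce every problem in $\mathrm{NP}_K$ to the following gap problem. An instance is a list of constraints, each made of quadratic equations in a bounded number of variables. Either all constraints can be satisfied over $K$, or every assignment violates a constant fraction of them.

By linear algebra, we may assume that each constraint has a bounded number of equations. As in~\cite{py}, we give each constraint its own copies of its variables, and we join the copies of each variable by equalities along an expander of bounded degree. We then rewrite each constraint as a bounded number of elementary equations, with private auxiliary variables. These steps preserve satisfiability and shrink the gap by a constant factor. Since $b$ is now bounded, we conclude with Theorem~\ref{th:systems}. The last assertion holds because the condition $\rk_K(T) \leq r$ is in $\mathrm{NP}_K$.
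\end{proof}

\appendix

\section*{Appendix: Border rank}

We now take $K=\cc$. A limit of graphs need not be a graph, so Proposition~\ref{prop:defect}.(ii) does not extend as it stands to border rank. We can still control the dimension of the subspace.

\begin{proposition} \label{prop:border}
Let $T$ be the tensor constructed in Section~\ref{sec:subspaces}. If $\brk(T)=9k+e$, there is a subspace $W \subseteq E$ with $|\dim W-s|=O(q^2e)$ and $\dft(W)=O(q^2e)$.
\end{proposition}
\begin{proof}
Take a sequence of tensors converging to $T=(I_n,X,Y)$, each with a decomposition~(\ref{eq:slices}) of length $9k+e$. After a small perturbation we may assume that each $D_0$ is invertible. By Lemma~\ref{lem:ext}, the pair $(X,Y)$ is a limit of pairs which have commuting extensions of size $9k+e$. Lemma~\ref{lem:extract} and~(\ref{eq:center}) give sequences $M_\nu \to M$, $\Delta_\nu \to \Delta$, $\Delta'_\nu \to \Delta$ and matrices $\Psi_\nu$ such that
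$$\rk\Psi_\nu \leq k+e, \qquad \rk(M_\nu-\Delta_\nu\Psi_\nu+\Psi_\nu\Delta'_\nu) \leq 12e.$$
The graph of $-\Psi_\nu$ thus meets $\cc^{2k} \oplus 0$ in dimension at least $k-e$. It also has defect at most $12e$ with respect to the map $(x,y) \mapsto (\Delta'_\nu x,M_\nu x+\Delta_\nu y)$. These are closed conditions, so they pass to a limit point in the Grassmannian.

The change of coordinates $(x,y) \mapsto (x,y+\Psi_0x)$ takes $\cc^{2k} \oplus 0$ to $L$, and it conjugates the limit map to $\widehat\Delta$. We obtain a subspace $\Gamma_0$ of dimension $2k$ such that
$$\dim(\Gamma_0 \cap L) \geq k-e, \qquad \dd(\widehat\Delta\Gamma_0,\Gamma_0) \leq 12e.$$
Let $\Gamma=\sum_{i<2q}\widehat\Delta^i\Gamma_0$. Its dimension lies between $2k$ and $2k+24qe$. It is invariant under $\widehat\Delta$, so it is a direct sum of subspaces of the $2q$ copies of $E$. Lemma~\ref{lem:cycle} applies with $f=13qe$. The $2q$ summands are within distance $O(q^2e)$ of each other, and their average dimension is $s+O(e)$. We take $W=P_1$.
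\end{proof}

In a weighted graph, the {\em volume} of a set of vertices is its share of the total degree. Its {\em conductance} is the weight of the edges leaving it, divided by its total degree. Raghavendra, Steurer and Tulsiani~\cite{rst} derive the following statement from the Small Set Expansion Hypothesis. There is a constant $c_0>0$ such that, for arbitrarily small $\epsilon>0$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(a)] Some set of volume $1/2$ has conductance at most $\epsilon$.
\item[(b)] Every set of volume between $1/10$ and $1/2$ has conductance at least $c_0\sqrt\epsilon$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:border}]
All implied constants below are independent of $\epsilon$. After rounding the weights, we may assume that the graph is a multigraph with a polynomial number $m$ of edges. This changes the volumes, and the conductances of sets of constant volume, by $o(1)$.

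Let $\mathcal H$ be the set of the $2m$ half-edges. The half-edges at a given vertex form its {\em cloud}. Let $\tau_0$ be the involution of $\mathcal H$ which exchanges the two halves of each edge. Put an expander of constant degree on each cloud. This gives a bounded number of permutations $\tau_1,\tau_2,\ldots$ which preserve the clouds, such that $\sum_{i \geq 1}|\tau_iS \setminus S| \geq |S|$ whenever $S$ consists of at most half of a cloud.

Give to each $x \in \mathcal H$ its own representation $V_x$ from Lemma~\ref{lem:reps}. Let $E=\bigoplus_x V_x$, which has dimension $2s$ with $s=mN$. For $S \subseteq \mathcal H$, let $V_S=\bigoplus_{x \in S}V_x$. As maps $F_j$ we take $g_1,\ldots,g_{12}$ and the permutations of the summands defined by the $\tau_i$. Their number $q$ is an absolute constant. We identify $E$ with $K^s \oplus K^s$ by taking as a basis the columns of the Vandermonde matrix $(i^j)_{1 \leq i,j \leq 2s}$. All minors of this matrix are nonzero. So every $V_S$ with $|S|=m$ is complementary to both copies of $K^s$, and is the graph of an invertible rational matrix. Let $T$ be the rational tensor given by Section~\ref{sec:subspaces}.

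In case~(a), take the half-edges at the vertices of the given set. Add or remove $o(m)$ of them to obtain a set $S$ of size exactly $m$. For large instances we have $\dft(V_S) \leq 2\epsilon s$. By Proposition~\ref{prop:defect}.(i), $\rk_\qq(T) \leq (9+2\epsilon)k$.

In case~(b), let $\brk_\cc(T)=9k+e$. The $G$-invariant subspaces of $E$ are exactly the $V_S$. By Proposition~\ref{prop:border}, Lemma~\ref{lem:rigid} and~(\ref{eq:lip}), there is a set $S$ such that
$$\big||S|-m\big|=O(e/N), \qquad |\tau_iS \setminus S|=O(e/N) \quad \text{for all } i.$$
Replace $S$ by the union of the clouds in which it has the majority. By expansion, this changes $O(e/N)$ elements. We obtain a set of vertices of volume $1/2+O(e/k)$ which is left by $O(e/N)=O(me/k)$ edges. If $e/k$ is below a small absolute constant, (b) applies to this set or to its complement. In all cases we conclude that $e \geq c_1\sqrt\epsilon\,k$ for an absolute constant $c_1>0$. It remains to choose $\epsilon$ so small that $c_1\sqrt\epsilon>2\epsilon$.
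\end{proof}

\end{document}
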